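# Classifying the Consistent Answers of Self-Join-Free Sum-Max Queries on Annotated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistent answer of a query on a semiring-annotated database is the least value that the query takes on a repair. We classify its complexity for closed self-join-free *sum-max queries*, under one key constraint per relation. These queries nest sums and maxima in any order over a join. They include the self-join-free conjunctive queries, and they also express COUNT DISTINCT and the size of a largest group.

Over the bag semiring, every such query falls into one of four effectively recognizable cases. Its consistent answers are (1) rewritable; (2) not rewritable, but computable in polynomial time and by polynomial-size semiring circuits; (3) NP-hard on bag databases, but computable in polynomial time on ordinary databases; or (4) NP-hard already on ordinary databases. The criterion combines the attack graph with the order of aggregation.

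In the last two cases, circuits with $+$, $\times$, $\min$, $\max$ and zero tests need size $2^{N^{\Omega(1)}}$ on domains of size $N$. This bound uses no complexity assumption. For self-join-free conjunctive queries, the same unconditional dichotomy for circuit size holds over the tropical, Viterbi and fuzzy semirings.

## 1 Introduction and summary of results

A database that violates its key constraints can be repaired by keeping one fact for each key value. Following Arenas, Bertossi and Chomicki [4], a query is answered on such a database by reporting what is guaranteed in all repairs. For self-join-free conjunctive queries, Koutris and Wijsen [13] showed that the *attack graph* of the query governs the complexity of this task. The problem is first-order rewritable if the graph is acyclic, in polynomial time if the graph has no strong cycle, and coNP-complete otherwise.

Kolaitis, Pardal, Virtema and Wijsen [12] carried the problem over to databases annotated with semiring values [10]. They defined the consistent answer as the minimum over all repairs, and introduced a logic $\mathcal L_{\mathbb K}$ and a model of circuits over a semiring $\mathbb K$. They proved that a self-join-free conjunctive query is $\mathcal L_{\mathbb K}$-rewritable exactly when its attack graph is acyclic. They also asked how polynomial-time computability should be formulated over a semiring, and where its boundary lies.

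Over the bag semiring, this minimum is the lower endpoint of the range semantics for aggregation [5]. Amezian El Khalfioui and Wijsen characterized its rewritability for a single monotone and associative aggregate [2], and later treated the upper endpoint [3]. Their results do not cover COUNT DISTINCT, which is NP-hard already for one atom [5] and has been approached with SAT solvers [6]. Nor do they cover an aggregate applied to the results of another aggregate.

In this paper, every variable carries its own operator, either $\sum$ or $\max$, as in the functional aggregate queries of Abo Khamis, Ngo and Rudra [1]. The attack graph then no longer determines the complexity. Let $R(x;y)$ say that employee $x$, the key, works at site $y$, and consider

$$Q_{\rm count}=\sum_y\sum_x R(x;y),\qquad Q_{\rm dist}=\sum_y\max_x R(x;y),\qquad Q_{\rm load}=\max_y\sum_x R(x;y).$$

All three have the same attack graph. The first is rewritable. The second counts the occupied sites, and minimizing it is the hitting set problem. The third is the size of the largest site. Minimizing it is a matching problem on ordinary databases, and an NP-hard scheduling problem on bag databases.

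The missing notion is that of an *outward* atom. Such an atom attacks a variable that is aggregated further out than the level at which its key is determined. Some outward atoms, which we call *balancing*, behave like the atom of $Q_{\rm load}$. Our main result, Theorem 3.4, applies to closed self-join-free queries with one key per relation, after a simple normalization. Over the bag semiring it reads as follows.

| Query | Ordinary databases | Bag databases | Circuit size |
|---|---|---|---|
| acyclic attack graph, no outward atom | rewritable | rewritable | polynomial |
| cycles but no strong one, no outward atom | P | P, not rewritable | polynomial |
| no strong cycle, outward atoms exist and all are balancing | P | NP-hard | $2^{N^{\Omega(1)}}$ |
| all other queries | NP-hard | NP-hard | $2^{N^{\Omega(1)}}$ |

The rewritings and circuits in the first two rows work over every naturally ordered positive semiring. One consequence is a dichotomy for the least value of COUNT DISTINCT over a self-join-free join (Corollary 3.6).

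The circuit lower bounds are unconditional. They concern the model of [12], extended with $\max$, which can simulate every Boolean circuit but cannot subtract annotations. For self-join-free conjunctive queries, we show that polynomial size is equivalent to the absence of strong cycles over every semiring that is not *saturated*. This includes the bag, tropical, Viterbi and fuzzy semirings. Over a saturated semiring, such as the Boolean one, the same equivalence holds if and only if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ (Theorem 5.5). Polynomial-size circuits thus give an answer to the question of [12].

The main step in the upper bounds is to construct one repair that is optimal for all groups at once. It extends the interchange of sum and minimum proved for acyclic attack graphs in [2, 12]. Our argument changes repairs one block at a time, as is done in [8, 13]. It isolates a condition that is known as *extremality* in work on the Lovász local lemma [11]. We use the Boolean algorithm of [13] as a subroutine. The lower bounds combine reductions in the style of [13] with Pudlák's theorem on monotone real circuits [15].

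## 2 Preliminaries

**Semirings.** Throughout, $\mathbb K=(K,+,\times,0,1)$ is a commutative semiring with $0\ne1$ that is *positive* and *naturally ordered*. Positive means that sums and products of non-zero elements are non-zero. Naturally ordered means that the relation $a\le b\iff\exists c\,(a+c=b)$ is a total order. Then $0$ is the least element, both operations are monotone, and $\times$ distributes over $\max$ and $\min$.

Examples are the Boolean semiring, the bag semiring $\mathbb N$, the tropical semiring $([0,\infty],\min,+,\infty,0)$, the Viterbi semiring $([0,1],\max,\times,0,1)$, and the fuzzy semiring $([0,1],\max,\min,0,1)$. From now on, $\min$ and $\max$ refer to the natural order. We write $[P]$ for $1$ if $P$ holds and for $0$ otherwise.

**Databases and repairs.** A $\mathbb K$-database $\mathfrak D$ is a finite set of facts, its *support*, with non-zero annotations from $K$. Absent facts have value $0$. A *bag database* is an $\mathbb N$-database. It is *ordinary* if all its annotations are $1$.

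Each relation has one key, written to the left of a semicolon. If there is no semicolon, all attributes are in the key. A *block* consists of the facts of one relation that have a given key value. A *repair* keeps one fact of each block, with its annotation.

**Conjunctive queries and attack graphs.** A conjunctive query $q$ is identified with its set of atoms, whose arguments are variables. All queries in this paper are *self-join-free*: no relation occurs twice. A query is *closed* if it has no free variables. An *embedding* is an assignment that maps every atom into the support.

Let $V$ be the set of bound variables, each of which occurs in some atom. For an atom $F$, let $\mathrm{var}(F)$ be its bound variables and $\mathrm{key}(F)$ those in its key. Free variables are needed only for the induction in Proposition 4.7. They have fixed values and are ignored in the following definitions.

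Each atom $F$ induces the dependency $\mathrm{key}(F)\to\mathrm{var}(F)$. We write $\mathrm{cl}(S)$ for the closure of $S\subseteq V$ under all these dependencies, and call $S$ *closed* if $\mathrm{cl}(S)=S$. Two embeddings into a repair that agree on $S$ also agree on $\mathrm{cl}(S)$. Put $\mathrm{cl}(F)=\mathrm{cl}(\mathrm{key}(F))$. Let $F^+$ be the closure of $\mathrm{key}(F)$ under the dependencies of the atoms other than $F$.

Two variables are *adjacent* if they occur in a common atom. Connectivity and components refer to this graph. We write $\partial S$ for the set of variables outside $S$ that are adjacent to a variable in $S$.

Let $A_F$ be the component of $V\setminus F^+$ that meets $\mathrm{var}(F)$, or the empty set if there is none. Note that $\partial A_F\subseteq F^+$. The atom $F$ *attacks* the variables in $A_F$, and it attacks an atom $G\neq F$ if $A_F$ meets $\mathrm{var}(G)$. The attacks between atoms form the *attack graph*. An attack of $F$ on $G$ is *strong* if $\mathrm{key}(G)\not\subseteq\mathrm{cl}(F)$. A cycle is *strong* if it contains a strong attack.

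**Theorem 2.1** (Koutris and Wijsen [13]). *Let $q$ be a closed self-join-free conjunctive query. The problem of deciding whether every repair satisfies $q$ is first-order definable if and only if the attack graph is acyclic. It is in polynomial time if there is no strong cycle. If there is a strong cycle, then there is one of length two, and the problem is coNP-complete.*

**Lemma 2.2.**

*(a) Let $T$ be closed under the dependency of $G$, and let $S$ be a component of $V\setminus T$. If $\mathrm{var}(G)$ meets $S$, then so does $\mathrm{key}(G)$. In particular, $V\setminus S$ is closed if $T$ is, and $A_F$ meets $\mathrm{key}(G)$ if $F$ attacks $G$.*

*(b) Let $S$ be disjoint from $A_G$, and let $S'$ be its closure under some of the dependencies. If $S'$ meets $A_G$, then $\mathrm{key}(G)\subseteq S'$.*

*(c) The set $F^+\cup A_F$ is closed. So is $T\cup S$, if $T$ is closed and $S$ is a component of $V\setminus T$.*

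*Proof.* (a) We have $\mathrm{var}(G)\subseteq S\cup T$, and $\mathrm{key}(G)\subseteq T$ would give $\mathrm{var}(G)\subseteq T$.

(b) By (a), the first derivation step that enters $A_G$ must use the dependency of $G$.

(c) An atom with its key in $T\cup S$ either meets $S$ or has its key in $T$. In both cases its variables lie in $T\cup S$. The same argument applies to $F^+\cup A_F$ and all atoms other than $F$, while $\mathrm{var}(F)\subseteq F^+\cup A_F$ by definition. ∎

**Rewritings and circuits.** The logic $\mathcal L_{\mathbb K}$ of [12] has atoms, equalities, $\wedge$ (product), $\vee$ and $\exists$ (sum), and $\nabla$ (minimum over the active domain). It also has the zero test $\overline{\mathrm{Supp}}(\varphi)=[\varphi=0]$. We add a quantifier $\max$, which our rewritings use only if the query does. As shown in [12], one can define the guarded minimum $\nabla_G\vec z.\,\varphi$. It ranges over the tuples $\vec z$ with $G\ne0$, and is $0$ if there is none.

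A *$\mathbb K$-circuit* has constants from $K$ and gates $+$, $\times$, $\min$, $\max$ and $\overline{\mathrm{Supp}}$. Its size is the number of gates. A circuit for domain size $N$ has one input for each possible fact over $\{1,\dots,N\}$. By positivity, whether a gate has value $0$ depends only on the support of the input.

## 3 Sum-max queries and outward attacks

**Definition 3.1.** A *sum-max query* with body $q$ is an expression

$$Q=\bigoplus\nolimits^1_{L_1}\cdots\bigoplus\nolimits^d_{L_d}\ \prod_{F\in q}F,$$

where $L_1,\dots,L_d$ partition $V$ into possibly empty sets, and each $\bigoplus^i$ is $\sum$ or $\max$ over the active domain. Its *consistent answer* $\mathrm{mCA}_{\mathbb K}(Q,\mathfrak D)$ is its minimum value over the repairs of $\mathfrak D$. We call $Q$ *rewritable* over $\mathbb K$ if a formula defines this value on all $\mathbb K$-databases. The attack graph of $Q$ is that of $q$.

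The variables in $L_i$ have *level* $i$. Let $V_i$ be the set of variables of level at most $i$, so that $V_0=\emptyset$. For $S\subseteq V$, the symbol $\bigoplus_S$ aggregates the variables of $S$, each with its own operator and with lower levels outermost. For $Z\subseteq V$, put

$$Q_Z=\bigoplus\nolimits_{V\setminus Z}\prod_{F\in q}F.$$

Let $S_1$ and $S_2$ be disjoint. If $f$ does not depend on $S_2$ and $g$ does not depend on $S_1$, then distributivity gives

$$\bigoplus\nolimits_{S_1\cup S_2}(f\times g)=\Big(\bigoplus\nolimits_{S_1}f\Big)\times\Big(\bigoplus\nolimits_{S_2}g\Big).\tag{1}$$

This holds however the two sequences of operators are interleaved on the left.

Some alternations between $\sum$ and $\max$ are only apparent, so we first remove them. Call $Q$ *layered* if $V_i$ is closed for every $i\ge1$. Call it *normal* if, in addition, the operators alternate and, for every $i\ge 1$, every component of $V\setminus V_i$ meets $L_{i+1}$.

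**Lemma 3.2.** *From a sum-max query one can compute, in polynomial time, a normal query with the same body and the same value on every database that satisfies the keys.*

*Proof.* Merge consecutive levels that have the same operator. Then apply the following rules as long as possible, for $i\ge1$.

1. If $v\in\mathrm{cl}(V_i)\setminus V_i$, move $v$ to level $i$.
2. If a component of $V\setminus V_i$ avoids $L_{i+1}$, lower the levels of all its variables by two.

For the first rule, once $V_i$ is fixed, at most one value of $v$ occurs in an embedding. Hence neither the position nor the operator of $v$ matters. The second rule preserves the operator of every variable. Once the old set $V_i$ is fixed, it changes only the interleaving in (1). Each rule decreases the sum of all levels. ∎

In a layered query, the *level* $\ell(F)$ of an atom is the least $i\ge1$ with $\mathrm{key}(F)\subseteq V_i$. Equivalently, it is the least $i\ge1$ with $\mathrm{cl}(F)\subseteq V_i$.

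**Definition 3.3.** An atom $F$ of a layered query is *outward* if it attacks a variable of level less than $\ell(F)$. In this case, let $j_F$ be the least level in $A_F$, and let $C_F$ be the component of $V\setminus V_{j_F}$ that meets $\mathrm{key}(F)$.

An outward atom $F$ of a normal query is *balancing* if, for $j=j_F$ and $C=C_F$:

- (B1) the operator of level $j$ is $\max$;
- (B2) $\ell(F)=j+1$;
- (B3) $\partial C\subseteq\mathrm{cl}(F)$;
- (B4) $C\cap V_{j+1}\subseteq\mathrm{cl}(F)$ and $C\subseteq V_{j+2}$.

Informally, a block of an outward atom chooses the group to which it contributes. A block of a balancing atom contributes at most one unit to one group, and the groups are compared by $\max$.

We can now state the main result. NP-completeness refers to deciding, given $\mathfrak D$ and $t$, whether $\mathrm{mCA}_{\mathbb N}(Q,\mathfrak D)\le t$. Numbers are written in binary.

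**Theorem 3.4.** *Let $Q$ be a closed, normal, self-join-free sum-max query, with one key per relation.*

1. *If the attack graph is acyclic and no atom is outward, then one formula is a rewriting of $Q$ over every $\mathbb K$.*
2. *Suppose that the attack graph has a cycle but no strong cycle, and that no atom is outward. Over every $\mathbb K$, the query is not rewritable, but its consistent answers have polynomial-size $\mathbb K$-circuits. On bag databases they are computable in polynomial time.*
3. *Suppose that there is no strong cycle, that some atom is outward, and that all outward atoms are balancing. Then the problem is in polynomial time on ordinary databases and NP-complete on bag databases.*
4. *In all other cases, the problem is NP-complete already on ordinary databases.*

*In cases 3 and 4, $\mathbb N$-circuits for the consistent answers need size $2^{N^{\Omega(1)}}$, and $Q$ is not rewritable over $\mathbb N$.*

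**Example 3.5.**

- The query $\sum_y\max_{x,z}T(x,y)\,S(x;z)$ is in case 1.
- The query $\sum_{x,y}\max_z R(x;y)\,S(y;x)\,T(y,z)$ is in case 2.
- Both $Q_{\rm load}$ and $\max_z\sum_{x,y}R(x;y)\,S(y;x)\,T(y;z)$ are in case 3.
- Both $Q_{\rm dist}$ and $\max_z\sum_{x,y}R(x;y)\,S(y;z)$ are in case 4. In the latter, $S$ violates (B4).

**Corollary 3.6.** *Let $q$ be a closed self-join-free conjunctive query, and let $X\subseteq V$. Consider the minimum, over the repairs of an ordinary database, of the number of distinct restrictions of embeddings to $X$. It is computable in polynomial time if $q$ has no strong cycle and every atom that attacks a variable of $X$ has its key in $\mathrm{cl}(X)$. Otherwise it is NP-hard to compute.*

*Proof.* On a repair, this number is the value of the normal query $\sum_{\mathrm{cl}(X)}\max_{V\setminus\mathrm{cl}(X)}\prod_F F$. By Lemma 2.2(b), an atom whose key is not contained in $\mathrm{cl}(X)$ attacks a variable of $\mathrm{cl}(X)$ exactly when it attacks one of $X$. Every outward atom violates (B1). ∎

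## 4 Consistent answers and tractability

Throughout this section, $Q$ has no strong cycle. We assume either that $Q$ is layered and has no outward atom, or that $Q$ is normal and all its outward atoms are balancing.

### 4.1 An order of elimination

Two atoms belong to the same *class* if their keys have the same closure. A cycle of attacks that visits two different classes is strong.

**Lemma 4.1.** *Let $F$ and $G$ belong to different classes.*

*(a) If $G$ attacks $F$, then $G$ attacks every atom $F'$ in the class of $F$, and $A_{F'}\subseteq A_G$.*

*(b) If $G$ does not attack $F$, then $A_G\cap\partial A_F=\emptyset$.*

*Proof.* (a) The closed set $G^+\cup A_G$ contains $\mathrm{var}(F)$, so it contains $\mathrm{key}(F')$. Suppose that $G$ does not attack $F'$. Then $\mathrm{key}(F')\subseteq G^+$. Also, $\mathrm{cl}(F')=\mathrm{cl}(F)$ meets $A_G$, so Lemma 2.2(b) gives $\mathrm{key}(G)\subseteq\mathrm{cl}(F')$. Thus $G$ and $F'$ are in the same class, a contradiction.

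Since there is no strong cycle, $F'$ does not attack $G$. If $G^+$ met $A_{F'}$, Lemma 2.2(b) would give $\mathrm{key}(F')\subseteq G^+$. This is impossible, because $A_G$ meets $\mathrm{key}(F')$. So $A_{F'}$, if non-empty, is a connected set that avoids $G^+$ and meets $\mathrm{var}(F')$. As $A_G$ also meets $\mathrm{var}(F')$, we get $A_{F'}\subseteq A_G$.

(b) Suppose that $v\in A_G\cap\partial A_F$. Since $v\in F^+$, Lemma 2.2(b) gives $\mathrm{key}(G)\subseteq F^+$. In particular, $\mathrm{key}(G)$ avoids $A_F$.

The connected set $A_F\cup\{v\}$ meets $A_G$. It also meets $\mathrm{var}(F)$, so it is not contained in $A_G$. Hence $A_F$ meets $G^+$, and Lemma 2.2(b) gives $\mathrm{key}(F)\subseteq G^+$. Again the classes coincide. ∎

For a class $H$, let $\ell(H)$ be the common level of its atoms, and let $A_H=\bigcup_{F\in H}A_F$. The *rank* of $H$ is the minimum of $\ell(H)$ and the levels of the variables in $A_H$.

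**Lemma 4.2.** *Let $F$ be an outward atom of a class $H$, and put $j=j_F$ and $C=C_F$.*

*(a) We have $\mathrm{cl}(F)\subseteq V_j\cup C$. Every outward atom $G\in H$ has $j_G=j$ and $C_G=C$. The rank of $H$ is $j$.*

*(b) If the key of an atom $G$ meets $C$ and $G$ attacks a variable of $V_j$, then $G\in H$.*

*Proof.* (a) The inclusion follows from Lemma 2.2(c). By (B2), $j_G=\ell(H)-1=j$. The key of $G$ lies in $V_j\cup C$ but not in $V_j$, so $C_G=C$. Atoms of $H$ that are not outward attack only levels above $j$.

(b) We have $\ell(G)>j\ge j_G$, so $G$ is outward. By (B2), $j_G=j$, and hence $C_G=C$. The keys of $F$ and $G$ both lie in $\partial C\cup(C\cap V_{j+1})$. By (B3) and (B4), this set is contained in both $\mathrm{cl}(F)$ and $\mathrm{cl}(G)$. ∎

By Lemma 4.1(a), a cycle of attacks between distinct classes would yield a strong cycle of atoms. Moreover, if $G\notin H$ attacks an atom of $H$, then $A_G$ contains $A_H$ and meets a key of $H$. So ranks do not decrease along attacks. We can therefore list the classes as $H_1,\dots,H_k$, with ranks $\rho_1\le\dots\le\rho_k$, so that no class attacks an earlier one.

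Let $W_i$ be the common closure of the keys in $H_i$, and put $A_i=A_{H_i}$. Let $C_i$ be the set $C$ of Lemma 4.2 if $H_i$ has an outward atom, and let $C_i=\emptyset$ otherwise. Define

$$J_i=A_i\cup C_i,\qquad Y_i=\mathrm{var}(H_i)\cup\partial A_i\cup\partial C_i,\qquad X_i=Y_i\cap J_i,\qquad B_i=Y_i\setminus J_i.$$

Then $Y_i\subseteq W_i\subseteq V_{\rho_i}\cup C_i$ and $\partial J_i\subseteq B_i$. Finally, put $Z_0=\emptyset$ and

$$U_i=Z_{i-1}\cup V_{\rho_i-1}\cup B_i,\qquad Z_i=U_i\cup X_i.$$

Thus $U_i$ holds the variables that are fixed before $H_i$ is repaired, and $Z_i$ holds those that are fixed afterwards. Note that $Z_k=V$.

**Lemma 4.3.** *We have $U_i\cap J_i=\emptyset$. On every database,*

$$Q_{Z_{i-1}}=\bigoplus\nolimits_{U_i\setminus Z_{i-1}}Q_{U_i},\qquad Q_{U_i}=\bigoplus\nolimits_{X_i}Q_{Z_i}.\tag{2}$$

*Proof.* The set $U_i$ is the union of $V_{\rho_i-1}$, $B_i$ and the sets $Y_h$ with $h<i$. The first two avoid $J_i$ by definition. Fix $h<i$.

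Let $G\in H_i$. It attacks no variable of $H_h$. By Lemma 4.1(b), it attacks no variable of $\partial A_h$. Suppose that it attacks a variable of $\partial C_h$. By Lemma 4.2(b), its key avoids $C_h$. Since $V\setminus C_h$ is closed, $G^+$ avoids $C_h$ too. Then $C_h\subseteq A_G$, so $G$ attacks an atom of $H_h$, a contradiction. Hence $Y_h$ avoids $A_i$.

Suppose that $Y_h$ meets $C_i$. Since $V\setminus C_i$ is closed, every key of $H_h$ meets $C_i$. Thus $\ell(H_h)>\rho_i\ge\rho_h$, so some atom of $H_h$ attacks a variable of level $\rho_h$. Lemma 4.2(b) places this atom in $H_i$, a contradiction. This proves the first claim.

The variables of $U_i\setminus Z_{i-1}$ have level at most $\rho_i$, and those outside $U_i$ have level at least $\rho_i$. This gives the first identity.

For the second, the variables of $X_i\setminus C_i$ have level $\rho_i$, so they can be aggregated outermost in $Q_{U_i}$. Once they are fixed, all of $\partial C_i$ is fixed. By (1), the atoms that meet $C_i$ then form a separate factor. The variables of $X_i\cap C_i$ have level $\rho_i+1$, the least level in $C_i$. Their sum is therefore outermost in that factor, and can be moved in front of the product. ∎

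### 4.2 One repair for all groups

Fix a database $\mathfrak D$. A *choice* $r_i$ is a repair of the relations of $H_i$. For a sequence $s$ of choices, $\mathfrak D[s]$ is obtained by replacing the corresponding relations with these choices and leaving the other relations unchanged. Define

$$\mu_i(c)=\min_{s=(r_{i+1},\dots,r_k)}Q_{Z_i}(\mathfrak D[s],c)\qquad\text{for assignments $c$ on }Z_i,$$

$$\nu_i(c)=\min_{s=(r_{i},\dots,r_k)}Q_{U_i}(\mathfrak D[s],c)\qquad\text{for assignments $c$ on }U_i.$$

Then $\mu_0$ is the consistent answer, and $\mu_k(c)$ is a product of annotations. An assignment $c$ is *compatible* with $r_1,\dots,r_h$ if $c(F)\in r_g$ for all $g\le h$ and $F\in H_g$.

Fix $i$, and let $\Gamma$ be a set of assignments on $U_i$. We use the following terms.

- A *pattern* is an assignment $p$ on $Y_i$ such that $\mu_i(c\cup p)\ne0$ for some $c\in\Gamma$ that agrees with $p$ on $B_i$.
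- A pattern $p$ *uses* the blocks of its facts $p(F)$, for $F\in H_i$. A choice $r_i$ *contains* $p$ if it contains all these facts.
- Two patterns *overlap* if they use a common block. A *cluster* is a connected component of the overlap graph.
- A cluster is *unavoidable* if every choice contains one of its patterns.
- A *transversal* consists of exactly one pattern from each unavoidable cluster.

**Lemma 4.4.** *Suppose that all members of $\Gamma$ are compatible with the same choices $r_1,\dots,r_{i-1}$.*

*(a) For every transversal, some choice $r_i$ contains its patterns and no others.*

*(b) The patterns of an unavoidable cluster agree on $B_i$.*

*Proof.* If $r_i$ contains $p$, then, by the definition of $\mu_i$, every repair that extends $r_1,\dots,r_i$ has an embedding that extends $p$. This has two consequences.

(E1) *No choice contains two distinct overlapping patterns.* Indeed, they would extend to embeddings into one repair that agree on a key of $H_i$. These agree on $W_i\supseteq Y_i$.

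(E2) *Let two choices differ in just one block, of an atom $F$. If they contain $p$ and $p'$, respectively, and both patterns use that block, then $p$ and $p'$ agree on $B_i$.* To see this, complete both choices in the same way. The resulting repairs differ only in the relation of $F$. The two embeddings agree on $\mathrm{key}(F)$, and hence on $F^+$. By Lemma 2.2(c), $B_i\subseteq W_i\setminus A_F\subseteq F^+$.

Now let a choice contain $p$, and let $p'\neq p$ overlap $p$. The two patterns have different facts in some common block, since otherwise one choice would contain both, against (E1). Switch this block to the fact of $p'$. This destroys $p$. By (E1), it destroys no other pattern and creates at most one. A created pattern uses the switched block, so it overlaps $p'$. By (E2), it agrees with $p$ on $B_i$.

Repeat this step with the created pattern in place of $p$. Each step adds a fact of $p'$ to the choice and removes none. So eventually either no pattern is created, or $p'$ is.

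By following a path in the overlap graph, we can in this way *move* $p$ towards any pattern $p^*$ in its cluster. Either $p$ disappears, or it is replaced by $p^*$ and the two agree on $B_i$. The other patterns contained in the choice are unchanged.

For (a), note that different clusters use disjoint sets of blocks, so they can be treated separately. For a cluster that is not unavoidable, select facts that avoid it. For an unavoidable cluster, start with any selection and move each contained pattern towards the prescribed one. Only the prescribed pattern can remain, and it must remain.

For (b), let $p$ and $p^*$ lie in an unavoidable cluster. By (a), some choice contains $p$ and no other pattern of this cluster. Move $p$ towards $p^*$. It cannot disappear, so the two agree on $B_i$. ∎

**Proposition 4.5.** *For all $r_1,\dots,r_{i-1}$, there are choices $r_i,\dots,r_k$ that simultaneously attain $\nu_i(c)$ and $\mu_{i-1}(c')$ for all compatible assignments $c$ on $U_i$ and $c'$ on $Z_{i-1}$. Moreover,*

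$$\mu_{i-1}=\bigoplus\nolimits_{U_i\setminus Z_{i-1}}\nu_i,\tag{3}$$

$$\nu_i(c)=\min_T\ \bigoplus\nolimits_{X_i}\ [\,c|_{B_i}\cup x\in T\,]\times\mu_i(c\cup x).\tag{4}$$

*Here $x$ is the assignment on $X_i$ being aggregated, and $T$ ranges over the transversals for $\Gamma=\{c\}$.*

*Proof.* We use downward induction on $i$. The hypothesis, which is trivial for $i=k$, is:

(∗) For all $r_1,\dots,r_i$, one sequence $s=(r_{i+1},\dots,r_k)$ attains $\mu_i$ on all compatible assignments.

We first factor $\mu_i$. Split the atoms into those that meet $J_i$ and those that do not. The two groups share only variables of $\partial J_i\subseteq B_i$, so (1) applies to $Q_{Z_i}$. They have no relation in common, so the two factors can be minimized independently. Since $U_i\cap J_i=\emptyset$, there are functions $a$ and $b$ such that

$$\mu_i(c\cup x)=a(c)\times b(c|_{B_i}\cup x).$$

Fix $r_1,\dots,r_{i-1}$ and any set $\Gamma$ of compatible assignments on $U_i$. For an assignment $e$ on $B_i$ and a set $P$ of patterns, put

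$$\Phi_e(P)=\bigoplus\nolimits_{X_i}[\,e\cup x\in P\,]\times b(e\cup x).$$

This is monotone in $P$, and depends only on the patterns that extend $e$.

Let $P(r_i)$ be the set of patterns contained in $r_i$. By (2) and monotonicity, for all $s$ and all $c\in\Gamma$,

$$Q_{U_i}(\mathfrak D[r_i,s],c)\ \ge\ a(c)\times\Phi_{c|_{B_i}}(P(r_i)).$$

By (∗), for each $r_i$, one sequence $s$ gives equality for all $c\in\Gamma$. Here we use that $\mu_i(c\cup x)=0$ whenever $c|_{B_i}\cup x$ is not a pattern.

Every set $P(r_i)$ includes a transversal. By Lemma 4.4(a), every transversal has the form $P(r_i)$. So it suffices to minimize over transversals. By Lemma 4.4(b), each unavoidable cluster affects $\Phi_e$ for only one $e$. Hence a single transversal minimizes all the functions $\Phi_e$.

Taking for $\Gamma$ the set of all compatible assignments gives the claim about $\nu_i$. The claim about $\mu_{i-1}$, and (3) for compatible assignments, follow from (2) and monotonicity. Taking $\Gamma=\{c\}$ gives (4) for compatible $c$.

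Finally, since $q$ is self-join-free, an assignment is compatible with some $r_1,\dots,r_{i-1}$ unless it maps an atom of an earlier class outside the support. In that case, both sides of (3) and of (4) are $0$. ∎

### 4.3 Algorithms, circuits and rewritings

**Proposition 4.6.** *Let $Q$ be closed.*

*(a) If no atom is outward, the consistent answers are computable in polynomial time on bag databases, and by polynomial-size $\mathbb K$-circuits for every $\mathbb K$. The circuits use $\max$ only if $Q$ does.*

*(b) If all outward atoms are balancing, the consistent answers are computable in polynomial time on ordinary databases.*

*Proof.* We compute the tables $\mu_k,\nu_k,\mu_{k-1},\dots,\mu_0$ by (3) and (4). They have polynomially many entries. Over $\mathbb N$, each entry is the value of a fixed query on a sub-database, so it has polynomial length. It remains to evaluate (4). The patterns and clusters for $\Gamma=\{c\}$ can be read off from $\mu_i$.

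*Testing whether a cluster is unavoidable.* Add to $q$ a fresh unary atom $E_z(z)$ for each $z\in U_i$. These atoms attack nothing and do not affect the other attacks, so there is still no strong cycle. Form the database that consists of the following facts:

- the facts $E_z(c(z))$;
- the facts $c(F)$, for the atoms $F$ in classes before $H_i$;
- the blocks used by the cluster;
- all facts of the classes after $H_i$.

If the cluster is unavoidable, every repair of this database satisfies the extended query. Otherwise, take a choice $r_i$ that avoids the cluster. The sequence $s$ provided by (∗) then yields a repair that falsifies the extended query. So Theorem 2.1 gives a polynomial-time test.

*Classes without outward atoms.* All variables of $X_i$ have level $\rho_i$. Thus (4) becomes

$$\nu_i(c)=\bigoplus\nolimits^{\rho_i}_{\mathcal C\text{ unavoidable}}\ \min_{p\in\mathcal C}\ \mu_i(c\cup p),\tag{5}$$

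where an empty aggregate is $0$. This proves the time bound in (a).

*Classes with balancing atoms, on ordinary databases.* Let $F\in H_i$ be balancing, and put $j=\rho_i$ and $C=C_i$. Write $x=(y,u)$, with $y$ on $X_i\setminus C$ and $u$ on $X_i\cap C$. The aggregate in (4) is $\max_y\sum_u$. Separating the atoms that meet $C$ from the others gives

$$\mu_i(c\cup x)=g(y)\times h(y,u),$$

where $h$ is the minimized factor of the atoms that meet $C$.

We claim that $h(y,u)\in\{0,1\}$. A variable of $C$ can be derived only by the dependency of an atom that meets $C$, and the key of such an atom lies in $C\cup\partial C$. By (B4), these atoms therefore determine $C\cap V_{j+1}$ from $\mathrm{key}(F)\cup\partial C$, which is fixed. Each of these atoms either has all its variables fixed or is evaluated in a repaired relation. So the sum at level $j+1$ has at most one non-zero term. By (B4), the remaining variables of $C$ are aggregated by $\max$. As all annotations are $1$, the claim follows.

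Consequently,

$$\nu_i(c)=\min_T\ \max_y\ g(y)\cdot|\{p\in T: p\text{ extends }y\}|.$$

This value is at most $t$ exactly when every unavoidable cluster can be assigned to the value $y$ of one of its patterns, with at most $\lfloor t/g(y)\rfloor$ clusters assigned to $y$. That is a bipartite matching problem with capacities. It suffices to try $t=0$ and the polynomially many values $m\cdot g(y)$, where $m$ is at most the number of clusters. This proves (b).

*Circuits.* By positivity, the patterns, the clusters and their unavoidability depend only on the support. We obtain them in polynomial time by running the algorithm for (a) with all annotations set to $1$. A polynomial-size $\mathbb K$-circuit can simulate this computation. It reads the support with zero tests, and uses $\overline{\mathrm{Supp}}$ for negation and $\min$ for conjunction.

Represent each cluster by its lexicographically least pattern. The minimum in (5) equals

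$$\min_x\Big(\mu_i(c\cup x)+[\,c|_{B_i}\cup x\notin\mathcal C\,]\times\sum_{x'}\mu_i(c\cup x')\Big).$$

Multiply this by the bit stating that the candidate representative does represent an unavoidable cluster, and aggregate over all candidates. This implements (5), and (3) is implemented directly. ∎

**Proposition 4.7.** *Let $Q$ be layered, possibly with free variables. If its attack graph is acyclic and no atom is outward, then one formula is a rewriting of $Q$ over every $\mathbb K$.*

*Proof.* We use induction on the number of atoms. Choose an unattacked atom $F=R(\vec u;\vec t\,)$ in $H_1$. Its level $\ell=\rho_1$ is the least level of an atom, and $\mathrm{key}(F)\subseteq B_1\subseteq U_1$.

Obtain $Q'$ by deleting $F$ and making the variables of $U_1\cup\mathrm{var}(F)$ free. This set lies between $V_{\ell-1}$ and $V_\ell$. Discard the now empty levels below $\ell$. Then $Q'$ is layered, and up to this shift, the levels of the remaining atoms and variables are unchanged.

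For a remaining atom $G$, the new set $G^+$ contains all variables of the old one that are still bound. So $A_G$ can only shrink. Hence $Q'$ has an acyclic attack graph and no outward atom. Let $\varphi'$ be its rewriting, which is omitted if no atom remains.

Once $U_1$ is fixed, only one block of $R$ is relevant. If this block is absent, or if its selected fact does not match $F$, the value of $Q_{U_1}$ is $0$. Otherwise the selected fact fixes $\vec x=\mathrm{var}(F)\setminus U_1$, and the other relations can be repaired independently of it. By (3), a rewriting of $Q$ is

$$\bigoplus\nolimits_{U_1}\ \nabla_{R(\vec u,\vec z)}\,\vec z.\ \exists\vec x\,\big(\vec z=\vec t\ \wedge\ R(\vec u,\vec t\,)\ \wedge\ \varphi'\big),$$

where $\vec z$ is a tuple of fresh variables. ∎

## 5 From NP-hardness to unconditional lower bounds

In this section, $Q$ is closed and normal.

### 5.1 Encoding graph problems

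A *carrier* is a non-empty set of variables of one of two kinds. It is either a set $A_F$, in which case $F$ *owns* it, or a component of the complement of a closed set.

Let $\mathcal T$ be a finite set of tuples, and give each coordinate a carrier. For $t\in\mathcal T$, let $\theta_t$ map each variable to the subtuple of $t$ on the coordinates whose carriers contain that variable. Let $\mathfrak D_{\mathcal T}$ consist of the facts $\theta_t(G)$, for $t\in\mathcal T$ and $G\in q$. Annotations are $1$ unless specified otherwise.

An atom *sees* a coordinate if it meets its carrier. A coordinate is *revealed* at the least level in its carrier.

**Lemma 5.1.**

*(a) The facts of an atom $G$ correspond to the projections of $\mathcal T$ on the coordinates that $G$ sees. Two facts lie in the same block exactly when they agree on all these coordinates, except possibly one whose carrier $G$ owns.*

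*(b) The embeddings into $\mathfrak D_{\mathcal T}$ are the assignments $\theta_t$ such that, for each atom, $t$ agrees with some member of $\mathcal T$ on the coordinates that the atom sees.*

*(c) On a repair, $Q$ aggregates the products of its embeddings over the coordinates in the order in which they are revealed, each with the operator of the level at which it is revealed.*

*Proof.* By Lemma 2.2(a), $\mathrm{key}(G)$ meets every carrier that $G$ meets, except $A_G$, which it avoids. This gives (a).

Since $q$ is self-join-free, an embedding agrees on each atom with some $\theta_t$, where $t\in\mathcal T$. Adjacent variables of a carrier therefore hold the same value of its coordinate. Carriers are connected, so (b) follows.

Finally, $\theta_t$ and $\theta_{t'}$ agree on $V_i$ exactly when $t$ and $t'$ agree on the coordinates revealed at levels up to $i$. This gives (c). ∎

In each construction below, (b) yields exactly the embeddings $\theta_t$ with $t\in\mathcal T$. Let $E$ be a graph on $\{1,\dots,n\}$, let $\kappa\le n$ be a number of colours, and put $M=n^3$. The letter $e$ ranges over *all* pairs of distinct vertices. In the next three constructions, the support therefore does not depend on $E$.

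**Construction I: a strong cycle.** By Theorem 2.1, there are atoms $F$ and $G$ that attack each other, with $\mathrm{key}(G)\not\subseteq\mathrm{cl}(F)$. Use the tuples $(v,a,e)$, where $v\in e$ and $a$ is a colour. The carriers are, respectively, $A_G$, $A_F$, and the component of $V\setminus\mathrm{cl}(F)$ that meets $\mathrm{key}(G)$.

The atom $G$ sees all three coordinates, while $F$ sees only $v$ and $a$. So the block $v$ of $F$ selects a colour for $v$, and the block $(a,e)$ of $G$ selects an endpoint of $e$. An embedding survives when the selected endpoint has colour $a$.

Suppose that $\alpha\neq0$ and $M\alpha<\beta$ in $\mathbb K$, where $M\alpha$ is the sum of $M$ copies of $\alpha$. Annotate the facts of $G$ by $\beta$ if $e\in E$, and by $\alpha$ otherwise. On a repair, the value of $Q$ lies between the largest product of an embedding and the sum of all these products.

- If $E$ is $\kappa$-colourable, some repair avoids all embeddings with $e\in E$. The consistent answer is at most $M\alpha$.
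- Otherwise, every repair has a monochromatic edge. The consistent answer is at least $\beta$.

For the next two constructions, let $F$ be outward, with $j=j_F$ and $C=C_F$. Use pairs $(x,y)$, where $x$ has carrier $C$ and $y$ has carrier $A_F$. Then $y$ is revealed at level $j$ and, by normality, $x$ at level $j+1$. Call $x$ a *job* and $y$ a *machine*, and annotate the facts of $F$ with a job size $w(x)$. A repair sends each job to one of its permitted machines. Its value is

$$\bigoplus\nolimits^j_y\ \bigoplus\nolimits^{j+1}_{x\text{ sent to }y}\ w(x).$$

**Construction II: level $j$ is a sum.** The jobs are the pairs $e$, and each may go to either endpoint. Put $w(e)=1$ if $e\in E$, and $w(e)=n+1$ otherwise.

- If $E$ has an $m$-clique, all large jobs can be sent outside it. The consistent answer is at most $(n-m)(n+1)+m$.
- If $E$ has no $m$-clique, the consistent answer is at least $(n-m+1)(n+1)$, which is larger. This is because the machines that receive no large job form a clique.

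**Construction III: level $j$ is a maximum.** This is makespan scheduling [14], and the gadget is of the kind used in [7]. The machines are the pairs $(v,a)$ of a vertex and a colour. Each vertex $v$ is a job of size $\Delta=M(M+1)$, which may go to any machine $(v,a)$. Each pair $(a,e)$ is a job that may go to $(v,a)$ for $v\in e$. Its size is $M+1$ if $e\in E$, and $1$ otherwise.

- If $E$ is $\kappa$-colourable, the jobs of size $M+1$ can avoid the vertex jobs. Every load is then at most $\Delta+M$.
- Otherwise, the vertex jobs define a colouring with a monochromatic edge. Some load is at least $\Delta+M+1$.

**Proposition 5.2.** *If $Q$ has an outward atom, the problem is NP-hard on bag databases. If $Q$ has a strong cycle or an outward atom that is not balancing, it is NP-hard on ordinary databases.*

*Proof.* All source problems used here are NP-complete [9]. Constructions II and III give the first claim. For a strong cycle, the consistent answer is $0$ exactly when some repair falsifies $q$, so Theorem 2.1 applies.

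Let $F$ be outward but not balancing, with $j=j_F$ and $C=C_F$. We consider the first condition that fails.

*(B1) fails.* Use the edges of a graph as jobs of size $1$, each permitted on its two endpoints. The consistent answer is the size of a minimum vertex cover.

*(B2) fails.* Then $\ell(F)\ge j+2$. Let $C'\subseteq C$ be the component of $V\setminus V_{j+1}$ that meets $\mathrm{key}(F)$. We reduce from satisfiability of CNF formulas in which each clause is entirely positive or entirely negative.

Use the tuples $(y,\sigma,x)$ such that clause $x$ has sign $\sigma$ and contains the propositional variable $y$. The carriers are $A_F$, $C$ and $C'$. The atom $F$ sees all three coordinates, and they are revealed at levels $j$, $j+1$ and $j+2$. In a repair, each clause selects one of its variables. The value is

$$\max_y\sum_\sigma\max_x\ [\,x\text{ has sign }\sigma\text{ and selects }y\,].$$

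This can be made at most $1$ exactly when the formula is satisfiable.

*(B3) fails.* Take $v\in\partial C\setminus\mathrm{cl}(F)$, and let $S$ be its component in $V\setminus\mathrm{cl}(F)$. Given a graph $E$ with at least one edge, use the tuples $(x,y,z)$ such that $x$ is an endpoint of the edge $z$ and $y\in\{1,2,3\}$. The carriers are $C$, $A_F$ and $S$.

Since $v\in\partial C$, some atom sees both $x$ and $z$. The atom $F$ sees only $x$ and $y$, so repairs are assignments of three colours to the vertices. The coordinate $z$ is revealed at a level at most $j$. The value is therefore the sum or the maximum, over the edges $z$, of

$$\max_y\ |\{x\in z: x\text{ has colour }y\}|.$$

This term is $1$ on a properly coloured edge and $2$ on any other edge. Hence $E$ is 3-colourable exactly when the consistent answer is at most $|E|$ in the case of a sum, or at most $1$ in the case of a maximum.

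*(B4) fails.* We first find a carrier $S\subseteq C$ that avoids $\mathrm{var}(F)$ and whose least level is a sum.

- If some $v\in C\cap V_{j+1}$ lies outside $\mathrm{cl}(F)$, let $S$ be its component in $V\setminus\mathrm{cl}(F)$. By (B3), $S\subseteq C$, so its least level is $j+1$.
- Otherwise $C\not\subseteq V_{j+2}$. Let $S\subseteq C$ be a component of $V\setminus V_{j+2}$. It avoids $\mathrm{var}(F)$ by (B2). Its least level is $j+3$ by normality.

Now take Construction III, whose job sizes are polynomially bounded. Replace each pair $(x,y)$ by the tuples $(x,y,u)$ with $1\le u\le w(x)$, give $u$ the carrier $S$, and set all annotations to $1$. The atom $F$ does not see $u$, and every atom that sees $u$ also sees $x$. Summation over $u$ restores the job sizes, so the consistent answer is unchanged. ∎

### 5.2 Lower bounds for semiring circuits

A *monotone real circuit* has Boolean inputs. Its gates are arbitrary non-decreasing real functions of at most two arguments.

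**Theorem 5.3** (Pudlák [15]). *There are $\varepsilon>0$ and integers $m=m(n)$, with $2\le m\le n$, such that the following holds for all large $n$. Suppose that a monotone real circuit reads the edges of an $n$-vertex graph, outputs $1$ on all graphs with an $m$-clique, and outputs $0$ on all $(m-1)$-colourable graphs. Then it has at least $2^{n^\varepsilon}$ gates.*

Call $\mathbb K$ *saturated* if there is an integer $s\ge1$ such that $s\alpha$ is the greatest element of $K$ for every $\alpha\ne0$. The Boolean semiring is saturated. The bag, tropical, Viterbi and fuzzy semirings are not.

**Proposition 5.4.** *Suppose that $Q$ has a strong cycle and $\mathbb K$ is not saturated, or that $Q$ has an outward atom and $\mathbb K=\mathbb N$. Then $\mathbb K$-circuits for the consistent answers need size $2^{N^{\Omega(1)}}$.*

*Proof.* Apply the appropriate one of Constructions I–III, with $m$ as in Theorem 5.3 and $\kappa=m-1$. In Construction I, suitable $\alpha$ and $\beta$ exist because $\mathbb K$ is not saturated. The domain has size polynomial in $n$, so we may take $n=N^{\Omega(1)}$.

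Restrict a circuit for the consistent answers to the databases obtained as $E$ varies. They all have the same support. By positivity, every $\overline{\mathrm{Supp}}$ gate is therefore constant, and can be replaced by its value. All remaining gates are monotone. At a quadratic cost in size, we make their fan-in at most two.

Only finitely many elements of $K$ occur at the gates on these inputs. Map them injectively to the reals, preserving the order in Constructions I and III, and reversing it in Construction II. An operation that is monotone for an order is also monotone for the reverse order. So each gate becomes a non-decreasing function on a finite set of real tuples. Extend it to all real tuples by taking its largest value at or below the given tuple, or its least value overall if there is none.

After this mapping, each input annotation is a constant or a non-decreasing function of one edge bit. By the bounds in the three constructions, every output on a graph with an $m$-clique exceeds every output on an $(m-1)$-colourable graph. A final threshold gate gives a circuit as in Theorem 5.3. ∎

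We can now assemble the main result.

*Proof of Theorem 3.4.* Case 1 is Proposition 4.7. The upper bounds in cases 2 and 3 are Proposition 4.6.

In case 2, suppose that $Q$ had a rewriting. Read $\max$ as $\exists$, $\nabla$ as $\forall$, and $\overline{\mathrm{Supp}}$ as negation. By positivity, the resulting first-order sentence says that every repair satisfies $q$. This contradicts Theorem 2.1.

The hardness claims are Proposition 5.2, and membership in NP follows by guessing a repair. The circuit lower bound is Proposition 5.4. It also excludes a rewriting over $\mathbb N$, because a formula unfolds into a polynomial-size circuit on the fixed support used in that proof. ∎

For conjunctive queries, we can treat every semiring.

**Theorem 5.5.** *Let $q$ be a closed self-join-free conjunctive query with one key per relation, and let $\mathbb K$ be a naturally ordered positive semiring.*

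1. *If $q$ has no strong cycle, its consistent answers have polynomial-size $\mathbb K$-circuits without $\max$ gates.*
2. *If $q$ has a strong cycle and $\mathbb K$ is not saturated, they need $\mathbb K$-circuits of size $2^{N^{\Omega(1)}}$.*
3. *If $q$ has a strong cycle and $\mathbb K$ is saturated, they have polynomial-size $\mathbb K$-circuits if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*Proof.* A conjunctive query has one level, so it is normal and has no outward atom. Thus 1 and 2 follow from Propositions 4.6 and 5.4.

For 3, suppose first that polynomial-size $\mathbb K$-circuits exist. Recording only whether each gate is non-zero gives polynomial-size Boolean circuits for the coNP-complete problem of Theorem 2.1.

Conversely, let $s$ witness saturation, and let $\top$ be the greatest element. A repair with at least $s$ embeddings has value $\top$. For a set $\Theta$ of fewer than $s$ assignments, let $P_\Theta$ state that some repair has exactly the embeddings $\Theta$. This is an NP property of the support. We have

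$$\mathrm{mCA}_{\mathbb K}(q,\mathfrak D)=\min_{|\Theta|<s}\Big([\neg P_\Theta]\times\top+\sum_{\theta\in\Theta}\prod_{F\in q}\mathfrak D(\theta(F))\Big),$$

where $\mathfrak D(f)$ is the value of the fact $f$. There are polynomially many sets $\Theta$. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, this expression has polynomial-size $\mathbb K$-circuits. ∎

## 6 Directions for Future Research

The first question concerns approximation. For conjunctive queries with a strong cycle, the inapproximability result of [12] rests on the hardness of recognizing the value $0$. For a query with outward atoms and no strong cycle, that test is easy, and the problem has a wider range of behaviours. Minimizing $Q_{\rm load}$ has a 2-approximation [14], whereas minimizing $Q_{\rm dist}$ includes hitting set. Which sum-max queries admit a constant-factor approximation?

Second, our lower bounds for outward atoms concern the bag semiring. They cannot hold over all semirings, because $\sum$ and $\max$ coincide when addition is idempotent. We have not classified nested queries over intermediate semirings, such as counting up to a fixed bound.

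Third, we have considered only the minimum over repairs. The possible answers proposed in [12] take the maximum instead. The same is needed in part to treat SQL's MIN inside a query, since an additional embedding can then lower the value. Lemma 4.4 describes only the minimal sets of patterns, so these extensions require a different argument.

## References

[1] M. Abo Khamis, H. Q. Ngo, and A. Rudra. FAQ: Questions asked frequently. In *PODS*, 2016.

[2] A. Amezian El Khalfioui and J. Wijsen. Computing range consistent answers to aggregation queries via rewriting. *Proc. ACM Manag. Data*, 2024. arXiv:2409.01648.

[3] A. Amezian El Khalfioui and J. Wijsen. Computing consistent least upper bounds in aggregate logic. In *ICDT*, 2026.

[4] M. Arenas, L. Bertossi, and J. Chomicki. Consistent query answers in inconsistent databases. In *PODS*, 1999.

[5] M. Arenas, L. Bertossi, J. Chomicki, X. He, V. Raghavan, and J. Spinrad. Scalar aggregation in inconsistent databases. *Theoretical Computer Science* 296:405–434, 2003.

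[6] A. A. Dixit and P. G. Kolaitis. Consistent answers of aggregation queries using SAT solvers. arXiv:2103.03314, 2021.

[7] T. Ebenlendr, M. Krčál, and J. Sgall. Graph balancing: A special case of scheduling unrelated parallel machines. *Algorithmica* 68(1), 2014.

[8] D. Figueira, A. Padmanabha, L. Segoufin, and C. Sirangelo. A simple algorithm for consistent query answering under primary keys. In *ICDT*, 2023.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[10] T. J. Green, G. Karvounarakis, and V. Tannen. Provenance semirings. In *PODS*, 2007.

[11] H. Guo, M. Jerrum, and J. Liu. Uniform sampling through the Lovász local lemma. *Journal of the ACM* 66(3), 2019.

[12] P. G. Kolaitis, N. Pardal, J. Virtema, and J. Wijsen. Rewriting consistent answers on annotated data. arXiv:2412.11661, 2024.

[13] P. Koutris and J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Transactions on Database Systems* 42(2), 2017.

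[14] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46:259–271, 1990.

[15] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62(3):981–998, 1997.
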